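# A short proof of Huhtanen's feedback bound for GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb C^{n\times n}$ and $b,v\in\mathbb C^n$ be such that $A+bv^*$ is invertible and diagonalizable. Huhtanen bounded the GMRES residual for $Ax=b$ by the eigenvalue bound for $A+bv^*$ times a scaling factor, and found the limit of this factor for invertible $A$. We read off every assertion of his theorem from one identity for the residual. The proof constructs no rescaled iterate, allows the denominator of the scaling factor to vanish, and does not use the Sherman–Morrison–Woodbury formula. When both matrices are invertible, it also gives a two-sided comparison of their GMRES residual norms.

**AMS subject classifications:** 65F10.

**Keywords:** GMRES, error bounds, feedback, pole assignment, nonnormality.

## 1 Introduction

Let $A\in\mathbb C^{n\times n}$ and $b\in\mathbb C^n$, and suppose that GMRES is applied to

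$$Ax=b \tag{1}$$

with zero initial guess. After $j$ steps the Euclidean norm of the residual is

$$\rho_j=\min_{p\in\mathcal P_j(0)}\|p(A)b\|,$$

where $\mathcal P_j(0)$ consists of the polynomials with $\deg p\le j$ and $p(0)=1$. If $A=X\Lambda X^{-1}$ with $\Lambda$ diagonal, the estimate of Saad and Schultz [6] bounds $\rho_j$ by $\kappa(X)\min_p\|p(\Lambda)\|\|b\|$, where $\kappa(X)=\|X\|\|X^{-1}\|$. Embree [2] discusses the shortcomings of this estimate and its alternatives. For diagonalizable matrices, Titley-Peloquin, Pestana and Wathen [7] give bounds that take the right-hand side into account.

Huhtanen [5] removed the need for $A$ to be diagonalizable by introducing the feedback system

$$By=b,\qquad B=A+bv^*. \tag{2}$$

His main result [5, Theorem 2] assumes that $B$ is invertible and diagonalizable and makes three assertions:

- The classical estimate for $B$, divided by $|1-v^*y_j|$, bounds $\rho_j$. Here $y_j$ is the GMRES iterate for (2).
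- The factor $1/|1-v^*y_j|$ tends to $|1+v^*A^{-1}b|$, which presupposes that $A$ is invertible.
- The speed of this convergence is controlled by an estimate for the error of $y_j$.

The proof in [5] is the only one we know. It rescales $y_j$ to an approximate solution of (1), provided that $v^*y_j\neq1$. It then finds the limit by a separate calculation with the Sherman–Morrison–Woodbury formula.

Both steps can be avoided by treating (1) and (2) as the same homogeneous equation $tb-Ay=0$. System (1) normalizes it by $t=1$, and system (2) by $t+v^*y=1$. The vector $tb-Ay$ is linear in $(t,y)$, so each assertion follows from a single operation on it.

The ingredients have precedents. The formula for the residual of (2) is Huhtanen's, and the invariance of Krylov subspaces under feedback is standard in control theory [8]. Forsgren and Odland [3] work with unnormalized residuals for symmetric systems. The multiplication by $v^*A^{-1}$ used below is the first step of a familiar derivation of the Sherman–Morrison formula (see [4] for its history), applied here to an inexact solution. Duintjer Tebbens [1] used that formula and systems of type (2) to accelerate restarted GMRES. No result from these works is assumed in the proofs.

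Section 2 contains the proof, a comparison with the original, and the extension to larger rank. Section 3, which the proof does not need, expresses the scaling through the assigned poles.

## 2 Error bounds for GMRES

For a matrix $M$ let $\mathcal K_j(M;b)=\operatorname{span}\{b,Mb,\dots,M^{j-1}b\}$, with $\mathcal K_0(M;b)=\{0\}$, and abbreviate $\mathcal K_j=\mathcal K_j(A;b)$. By the definition of GMRES,

$$\rho_j=\operatorname{dist}(b,A\mathcal K_j).$$

Likewise, the iterate $y_j$ lies in $\mathcal K_j(B;b)$ and its residual $s_j=b-By_j$ has norm $\min_{p\in\mathcal P_j(0)}\|p(B)b\|$. Given a diagonalization $B=X_v\Lambda_vX_v^{-1}$, put

$$E_j=\kappa(X_v)\min_{p\in\mathcal P_j(0)}\|p(\Lambda_v)\|\,\|b\|.$$

Since $p(B)=X_vp(\Lambda_v)X_v^{-1}$, we have the classical estimate

$$\|s_j\|\le E_j. \tag{3}$$

If $B$ is invertible, the choice $p(z)=\det(I-zB^{-1})$ shows that $E_j=0$ for $j\ge n$.

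We state Huhtanen's theorem with the denominator cleared and the convergence made quantitative.

**Theorem 1.** *Let $B=A+bv^*$ be invertible and diagonalizable, and put $t_j=1-v^*y_j$. Then, for every $j\ge0$,*

$$|t_j|\,\rho_j\le E_j \qquad\text{and}\qquad \|B^{-1}b-y_j\|\le\|B^{-1}\|E_j. \tag{4}$$

*If $A$ is invertible as well, then*

$$\bigl|\,t_j(1+v^*A^{-1}b)-1\,\bigr|\le\|v^*A^{-1}\|E_j. \tag{5}$$

*In particular, $1/|t_j|$ then converges to $|1+v^*A^{-1}b|$ and equals it for $j\ge n$.*

**Proof.** The matrix $B=A+bv^*$ maps each $\mathcal K_i$ into $\mathcal K_{i+1}$, so $y_j\in\mathcal K_j$. Its residual is

$$s_j=t_jb-Ay_j. \tag{6}$$

Take the distance of $s_j$ to the subspace $A\mathcal K_j$, multiply $s_j$ by $B^{-1}$, and, for invertible $A$, multiply it by $v^*A^{-1}$. This gives, in turn,

$$|t_j|\,\rho_j=\operatorname{dist}(s_j,A\mathcal K_j)\le\|s_j\|, \tag{7}$$

$$B^{-1}b-y_j=B^{-1}s_j, \tag{8}$$

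$$t_j(1+v^*A^{-1}b)-1=v^*A^{-1}s_j, \tag{9}$$

where (9) uses $v^*y_j=1-t_j$. Now apply (3). $\square$

Whenever $t_j\ne0$, the first inequality in (4) is the bound of [5],

$$\min_{p\in\mathcal P_j(0)}\|p(A)b\|\le\kappa(X_v)\min_{p\in\mathcal P_j(0)}\|p(\Lambda_v)\|\,\frac{\|b\|}{|1-v^*y_j|}.$$

The second inequality in (4) is the speed estimate of [5]. Thus the whole theorem is recovered under its original hypotheses.

The original proof is itself short, so we say exactly what has changed. We keep (3), (6) and the immediate relation (8). Line (7) is Huhtanen's minimality argument in homogeneous form. It needs neither a rescaled iterate nor a proviso, and it uses only the inclusion $\mathcal K_j(B;b)\subset\mathcal K_j$, proved in the first sentence of the proof.

The main saving is (9). In [5] one passes to the exact solution $y$ of (2), rewrites $|1-v^*y|$ as $\|AB^{-1}b\|/\|b\|$, expands $B^{-1}$ by the Sherman–Morrison–Woodbury formula, and simplifies. One multiplication replaces these four steps. It holds at every $j$, so it gives the limit and a rate together.

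The case $t_j=0$, excluded in the original argument, does occur.

EXAMPLE 1. Take

$$A=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix},\qquad v=-2b,\qquad B=\begin{bmatrix}-1&0\\1&1\end{bmatrix}.$$

Both matrices are invertible, and $B$ has the distinct eigenvalues $\pm1$. Minimizing $\|b-\alpha Bb\|$ gives $y_1=-b/2$, so $t_1=0$. At the next step $y_2=(-1,1)^T$ and $1/t_2=-1=1+v^*A^{-1}b$.

Line (7) also covers the other perturbations considered in [5]. In the next statement $y_j$, $s_j$ and $E_j$ refer to the new matrix $B$.

**Theorem 2.** *Let $m\ge1$ and let $B=A+\sum_{k=0}^mA^kbv_k^*$ be invertible and diagonalizable. Then, for $j\ge1$,*

$$|1-v_0^*y_j|\,\rho_{j+m-1}\le E_j.$$

**Proof.** The range of $B-A$ lies in $\mathcal K_{m+1}$, so $B$ maps $\mathcal K_i$ into $\mathcal K_{i+1}$ for $i\ge m$. As $b\in\mathcal K_m$, it follows that $y_j\in\mathcal K_{j+m-1}$. Hence

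$$s_j=(1-v_0^*y_j)b-Az_j,\qquad z_j=y_j+\sum_{k=1}^m(v_k^*y_j)A^{k-1}b\in\mathcal K_{j+m-1}.$$

Take the distance to $A\mathcal K_{j+m-1}$ and apply (3). $\square$

This is the homogeneous form of the calculation in [5, (16)]. The case $v_0=0$ is [5, Theorem 7]. If also $m=1$, then $B=A(I+bv_1^*)$ and we obtain [5, Theorem 6], which therefore needs no separate proof.

## 3 The scaling and the assigned poles

Return to $B=A+bv^*$ and let $A$ be invertible. Since $B=A(I+A^{-1}bv^*)$, the limit of the scaling factor is

$$\gamma=|1+v^*A^{-1}b|=\left|\frac{\det B}{\det A}\right|.$$

It therefore depends on $v$ only through the product of the assigned poles, that is, of the eigenvalues of $B$. Because (9) holds at every step, we can use it to eliminate $t_j$ from the bound.

**Proposition 3.** *Let $A$ and $B=A+bv^*$ be invertible, and put $\sigma_j=\|s_j\|$ and $c=\|v^*A^{-1}\|$. Then, for every $j\ge0$,*

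$$|\rho_j-\gamma\sigma_j|\le c\,\rho_j\sigma_j. \tag{10}$$

*If, in addition, $B$ is diagonalizable and $cE_j<1$, then*

$$\rho_j\le\left|\frac{\det\Lambda_v}{\det A}\right|\frac{E_j}{1-cE_j}. \tag{11}$$

**Proof.** Relations (7) and (9) were derived without diagonalizing either matrix. Together they give

$$\gamma\sigma_j\ge\gamma|t_j|\rho_j\ge(1-c\sigma_j)\rho_j.$$

This is one half of (10), and with (3) it implies (11).

For the other half, let $x_j$ be the GMRES iterate for (1). As $A=B-bv^*$, we may exchange the two matrices in (7) to get $|1+v^*x_j|\sigma_j\le\rho_j$. Moreover,

$$1+v^*x_j=1+v^*A^{-1}b-v^*A^{-1}(b-Ax_j),$$

so $|1+v^*x_j|\ge\gamma-c\rho_j$. Hence $(\gamma-c\rho_j)\sigma_j\le\rho_j$. $\square$

As long as the residuals are nonzero, (10) says that $\gamma/\rho_j$ and $1/\sigma_j$ differ by at most $c$. Once $c\sigma_j$ is small, the two convergence curves thus agree up to a factor close to $\gamma$. The bound (11) can be evaluated without running GMRES on either system.

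## 4 Conclusions

For invertible and diagonalizable $A+bv^*$, Huhtanen's theorem follows from the identity $s_j=t_jb-Ay_j$ by taking one distance and making two multiplications. The limit of the scaling factor, which also requires $A$ to be invertible, comes with an explicit rate. The distance argument gives his multiplicative and larger rank upper bounds as well. We have not addressed the optimal choice of $v$ or the lower bound for ideal GMRES in [5, Theorem 8].

## References

[1] J. DUINTJER TEBBENS, *An application of the Sherman–Morrison formula to the GMRES method*, in Conjugate Gradient Algorithms and Finite Element Methods, Springer, Berlin, 2004.

[2] M. EMBREE, *How descriptive are GMRES convergence bounds?*, Oxford Univ. Comput. Lab. Tech. Rep. 99/08, 1999; updated version, arXiv:2209.01231.

[3] A. FORSGREN AND T. ODLAND, *On solving symmetric systems of linear equations in an unnormalized Krylov subspace framework*, arXiv:1409.4937, 2014.

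[4] W. W. HAGER, *Updating the inverse of a matrix*, SIAM Rev., 31 (1989), pp. 221–239.

[5] M. HUHTANEN, *Pole assignment problems for error bounds for GMRES*, Helsinki Univ. Tech., Inst. Math. Res. Rep. A418, 1999.

[6] Y. SAAD AND M. H. SCHULTZ, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

[7] D. TITLEY-PELOQUIN, J. PESTANA AND A. J. WATHEN, *GMRES convergence bounds that depend on the right-hand-side vector*, IMA J. Numer. Anal., 34 (2014), pp. 462–479.

[8] W. M. WONHAM, *Linear Multivariable Control: A Geometric Approach*, Springer, New York, 1979.
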